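# Prequential Randomness in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk and Shen proved that no lower semicomputable gambling strategy succeeds against a record of forecasts and outcomes exactly when the outcomes are random for some forecasting system that produces those forecasts. We determine whether this theorem can be improved to deterministic polynomial time. Forecasts come either from a fixed finite set of at least two rationals in $(0,1)$ or, in round $n$, from the multiples of $2^{-n}$ in $(0,1)$. The main result is that in both cases the polynomial-time version holds if and only if $\mathrm P=\mathrm{NP}$. For dyadic forecasts, an oracle restores the implication from unpredictability to typicalness exactly when it solves all promise problems of the symmetric alternation class $\mathrm S_2^p$. For a finite set of forecasts, such an oracle is sufficient and an NP-hard oracle is necessary. The version for total computable strategies holds unconditionally.

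## 1 Introduction

A forecaster can be examined in two ways. We can look only at the forecasts he has made and the outcomes that followed, as Dawid's prequential principle [7] recommends. Or we can ask for his whole forecasting system, including what he would have said after outcomes that never happened. Vovk and Shen [20] showed that these lead to the same notion of Martin-Löf randomness. If every forecasting system compatible with a record can be refuted, then a gambler who sees only the record can refute it.

Their proof uses a universal test, compactness and backward induction over all possible futures. It gives no bound on the gambler's running time. This paper asks whether counterfactual questions can be dispensed with *efficiently*. We show that they cannot unless $\mathrm P=\mathrm{NP}$, even when every forecast is $1/3$ or $2/3$, and we prove the converse.

The theorem of [20] has been developed in several directions, including analytic events [21], on-line complexity [5] and interval forecasts [10]; see also [3, Section 9.2]. These results do not bound running time. Computational complexity was brought into forecast testing by Fortnow and Vohra [12] and by Chung, Lui and Pass [6], who study whether an ignorant forecaster can pass a test. We borrow from [12] the device of letting a record carry a computational problem and its solution. To our knowledge, the cost of replacing a forecasting system by its record has not been determined before.

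### Prequential framework with discrete forecasts

So that forecasts can be read in bounded time, we restrict the $n$th forecast to a finite set $F_n$, as in [20, Section 6]. A *scale* is a sequence $(F_n)$ of one of two kinds:

- a *finite scale* has $F_n=F$ for a fixed finite set $F$ of at least two rationals in $(0,1)$;
- the *dyadic scale* has $F_n=\{k2^{-n}\mid 0<k<2^n\}$.

We fix a scale and a forecast $a$ that belongs to every $F_n$. A *record* is a sequence $\pi=(p_1,y_1,p_2,y_2,\ldots)$ with $p_n\in F_n$ and $y_n\in\{0,1\}$. The forecast $p_n$ is the announced probability that $y_n=1$.

### Some other notation

Finite binary strings are called *nodes*, and $u\sqsubseteq v$ means that $u$ is a prefix of $v$, possibly equal to it. The length of a node $u$ is $|u|$, and the number of rounds in a finite record $x$ is $|x|$. A superscript $n$ on a sequence denotes its prefix of length $n$, and $\Box$ is the empty sequence. For $p\in[0,1]$ put $p[1]:=p$ and $p[0]:=1-p$.

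All algorithms are deterministic. A function of nodes or of finite records is *$B$-efficient* if it has rational values and can be computed exactly in polynomial time with oracle $B$. We omit $B$ when it is empty.

## 2 Unpredictability

Following [9, 20], we call a non-negative function $V$ of finite records a *superfarthingale* if
$$V(x)\ge p[0]\,V(x,p,0)+p[1]\,V(x,p,1)$$
for all $x$ and all $p\in F_{|x|+1}$.

**Definition 1.** A record $\pi$ is *$B$-unpredictable* if $\sup_nV(\pi^n)<\infty$ for every $B$-efficient superfarthingale $V$.

We need two standard devices. The first turns approximate computation into exact computation.

**Lemma 1.** *Let $V$ be a superfarthingale, and suppose that, with $n=|x|$,*
$$|\tilde V(x)-V(x)|\le \frac1{2(n+1)(n+2)}.$$
*Then $V^+(x):=\tilde V(x)+1/(n+1)$ is a superfarthingale, and $V(x)\le V^+(x)\le V(x)+2/(n+1)$.*

*Proof.* The bounds are immediate. Between lengths $n$ and $n+1$ the added term drops by $1/((n+1)(n+2))$, which covers the approximation errors at both lengths. □

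The *cheap outcome* for $V$ after $(x,p)$ is the $y$ that minimizes $V(x,p,y)$, with ties resolved in favour of $0$. It satisfies $V(x,p,y)\le V(x)$.

**Lemma 2.** *Let $\mathcal C$ be a set of finite records containing $\Box$. Suppose that for every $x\in\mathcal C$ and every $B$-efficient superfarthingale $V$ there is a proper continuation $x'\in\mathcal C$ of $x$ such that $V$ does not increase in any round between $x$ and $x'$. Then some $B$-unpredictable record has infinitely many prefixes in $\mathcal C$.*

*Proof.* List the $B$-efficient superfarthingales as $V_1,V_2,\ldots$, and put $x_0:=\Box$. Given $x_{k-1}$, choose a rational $\epsilon_k>0$ with $\epsilon_kV_k(x_{k-1})\le2^{-k}$. Obtain $x_k$ by applying the hypothesis to $x_{k-1}$ and $U_k:=\sum_{i\le k}\epsilon_iV_i$. By induction, $U_k\le1-2^{-k}$ between $x_{k-1}$ and $x_k$. Hence $V_i\le1/\epsilon_i$ along the limiting record from $x_{i-1}$ on. □

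## 3 Typicalness

A *forecasting system* $\phi$ assigns a forecast $\phi(u)\in F_{|u|+1}$ to every node $u$. These systems form a compact product space $\Phi$. Each determines a probability measure on outcome sequences, and for $u\sqsubseteq v$ we write $\mathbb P_\phi(v\mid u)$ for the conditional probability of reaching $v$ from $u$. A *supermartingale for $\phi$* is a non-negative function $S$ of nodes satisfying
$$S(u)\ge\phi(u)[0]\,S(u0)+\phi(u)[1]\,S(u1).$$
It is a *martingale* if equality always holds.

Typicalness is defined in [20] through tests with oracle $\phi$. Under time bounds, null sets are customarily specified by martingales [18, 14], and we follow that custom. Our two notions then differ only in the gambler's access to $\phi$.

**Definition 2.** An outcome sequence $\omega=(y_1,y_2,\ldots)$ is *typical for $\phi$* if every $\phi$-efficient supermartingale for $\phi$ is bounded along $\omega$. A record $(p_1,y_1,p_2,y_2,\ldots)$ is *typical* if its outcome sequence $\omega$ is typical for some $\phi\in\Phi$ that *agrees* with it, meaning that $\phi(\omega^{n-1})=p_n$ for all $n$.

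No bound is imposed on the complexity of $\phi$. Every typical record is unpredictable, since an efficient superfarthingale $V$ gives the $\phi$-efficient supermartingale
$$(y_1,\ldots,y_n)\mapsto V\bigl(\phi(\Box),y_1,\ldots,\phi(y_1,\ldots,y_{n-1}),y_n\bigr).\tag{1}$$

A *bettor* is an algorithm $G$ that, for every oracle $\psi\in\Phi$ and every node $u$, outputs a rational $G^\psi(u)\in[0,1]$ within a polynomial time bound independent of $\psi$. The output is the fraction of capital staked on $1$, the rest being staked on $0$.

**Lemma 3.** *Let $\psi,\chi\in\Phi$ differ at finitely many nodes. Suppose that for every bettor $G$ there is $n_G$ such that*
$$\sup_{n>n_G}\ \prod_{t=n_G}^{n-1}\frac{G^\psi(\omega^t)[y_{t+1}]}{\chi(\omega^t)[y_{t+1}]}<\infty.\tag{2}$$
*Then $\omega$ is typical for $\chi$.*

*Proof.* Let $S$ be a $\chi$-efficient supermartingale for $\chi$. Adding $1$, we may assume that it is positive. The function $g(u):=\chi(u)S(u1)/S(u)$ has values in $[0,1]$ and is $\psi$-efficient. Equip its algorithm with a clock, and let it output $1/2$ whenever it fails to produce a number in $[0,1]$ in time. This gives a bettor $G$ with $G^\psi=g$. For both outcomes $y$,
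$$g(u)[y]/\chi(u)[y]\ge S(uy)/S(u).$$
So the product in (2) bounds $S(\omega^n)/S(\omega^{n_G})$. □

## 4 Main result

**Theorem 1.** *For every finite scale, and for the dyadic scale, the unpredictable records coincide with the typical records if and only if $\mathrm P=\mathrm{NP}$.*

This follows from an unconditional statement about how much help the prequential gambler needs. Call an oracle $B$ *sufficient* if every $B$-unpredictable record is typical. Only the superfarthingales receive $B$; the meaning of "typical" does not change.

A *debate* is a Boolean circuit $D(w_0,w_1)$ with two input strings of equal length. Side $e\in\{0,1\}$ is the *winner* if it has a *winning string*: a value of $w_e$ that makes $D=e$ whatever $w_{1-e}$ is. There is at most one winner. We say that $B$ *settles debates* if a polynomial-time algorithm with oracle $B$ names the winner whenever there is one. This is the canonical complete problem for the promise version of $\mathrm S_2^p$ [4, 17]. Debates of the form $D(w_0,w_1)=f(w_1)$ show that such a $B$ is *NP-hard*, by which we mean $\mathrm{NP}\subseteq\mathrm P^B$.

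**Theorem 2.**

*(a) For every scale, each oracle that settles debates is sufficient.*

*(b) For the dyadic scale, each sufficient oracle settles debates.*

*(c) For every finite scale, each sufficient oracle is NP-hard.*

In particular, suppose $\mathrm P\ne\mathrm{NP}$. Then some record with forecasts in $\{1/3,2/3\}$ withstands every efficient prequential gambler, although every forecasting system that agrees with it is refuted efficiently. The proof gives a single algorithm that refutes all these systems.

The obstacle is running time, and not the passage from semicomputable to total strategies. Define *computably unpredictable* and *computably typical* records by dropping the time bounds, while requiring algorithms with oracle $\phi$ to halt on all inputs for every oracle in $\Phi$. This is uniform relativization, as in [15].

**Theorem 3.** *For every scale, a record is computably unpredictable if and only if it is computably typical.*

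*Remark 1.* On the dyadic scale one forecast can hold a whole certificate, which makes (b) short. On a finite scale a certificate occupies many rounds, and the forecasting system could try to hide it among exponentially many branches. The proof of (c) arranges the record so that any such hiding lets the gambler double his capital. Extracting a certificate by counterfactual questions resembles rewinding in proofs of knowledge [2].

## 5 Proof of Theorems 1–3

We use a result of Fortnow, Impagliazzo, Kabanets and Umans. Its short proof is recalled in Appendix A.

**Proposition 1 ([11]).** *Suppose $B$ settles debates. Consider a zero-sum game whose pure strategies are binary strings of a given length and whose rational payoffs, lying in $[0,R]$, are computed by a given circuit. With oracle $B$, its value in mixed strategies can be found to within $\epsilon$ in time polynomial in $R$, $1/\epsilon$ and the size of the circuit.*

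### Part (a) of Theorem 2

Let $B$ settle debates, and let $\pi$ be a $B$-unpredictable record with outcome sequence $\omega$. We pool all bettors into one gambler who reads only a small part of the forecasting system. We then turn his capital into a superfarthingale by means of a zero-sum game.

*The pooled gambler.* List all bettors as $G_1,G_2,\ldots$. A *schedule* is a finite or infinite strictly increasing sequence $\sigma=(n_1,n_2,\ldots)$ of non-negative integers. Bettor $G_i$ is *active* at nodes of length at least $n_i$. It is never active if $\sigma$ has fewer than $i$ entries.

Fix $\sigma$ and $\phi$, and follow any sequence of outcomes. At each node $u$ visited, run the active bettors in order on input $u$. Their queries go to an intermediary, who keeps one table for all bettors and all rounds and answers repeated queries from it. If the $j$th new query concerns a node $v$ and is asked at $u$, he acts as follows.

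1. If $v\sqsubseteq u$, or if $u\sqsubseteq v$ and $\mathbb P_\phi(v\mid u)\ge j^{-3}$, he answers $\phi(v)$.
2. If $u\sqsubseteq v$ and $\mathbb P_\phi(v\mid u)<j^{-3}$, he answers $a$ and opens the *side account* $A_j$.
3. If $u$ and $v$ are incomparable, he answers $a$.

Each bettor $G_i$ has an account $K_i$. All accounts start at $1$, and all bets are paid at the odds given by $\phi$. Thus, when $G_i$ outputs $g$ at $u$ and the outcome is $y$, its account is multiplied by $g[y]/\phi(u)[y]$. A side account opened under rule 2 repeatedly stakes everything on the outcomes leading to $v$, and makes no other bets. If $v$ is reached, then $A_j(v)>j^3$.

The sum
$$K^\phi:=\sum_{i\ge1}2^{-i}K_i+\sum_{j\ge1}\frac{A_j}{j(j+1)}\tag{3}$$
is a martingale for $\phi$ with initial value $2$. At any node, only finitely many accounts differ from $1$.

We next pass to a logarithmic scale by the stopping construction of [20, Lemma 2]. For $k\ge1$, let $H_k(u):=1$ if $K^\phi\ge2^k$ at some prefix of $u$, and let $H_k(u):=2^{-k}K^\phi(u)$ otherwise. Each $H_k$ is a supermartingale for $\phi$, and so is
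$$H^\phi(u):=\sum_{k\ge1}H_k(u)=\mu+2^{-\mu}K^\phi(u),\qquad \mu:=\Bigl\lfloor\log_2\max_{v\sqsubseteq u}K^\phi(v)\Bigr\rfloor.\tag{4}$$
We have $1\le\mu\le H^\phi(u)<\mu+2$. Since $K^\phi(v)\le2/\mathbb P_\phi(v\mid\Box)$, it follows that $H^\phi(u)=O(|u|^2+1)$ uniformly in $\phi$ and $\sigma$.

*The game.* Let $x$ be a finite record with outcome string $u$. It prescribes $\phi$ on the proper prefixes of $u$. Two players simultaneously supply the other values:

- Max chooses $\phi$ on the subtree $\{v\mid u\sqsubseteq v\}$;
- Min chooses $\phi$ on the nodes incomparable with $u$.

Min then pays Max $H^\phi(u)$. Only nodes of bounded length affect the payoff, so the game is finite. Let $V_\sigma(x)$ be its value in mixed strategies.

**Lemma 4.**

*(i) $V_\sigma$ is a superfarthingale, and $V_\sigma\ge1$.*

*(ii) $V_\sigma(x)$ depends only on those entries of $\sigma$ that are smaller than $|x|$.*

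*(iii) Fix $k$. Given $x$ and a schedule $\sigma$ with $k$ entries, none exceeding $|x|$, we can approximate $V_\sigma(x)$ to the accuracy required in Lemma 1 in polynomial time with oracle $B$.*

*Proof.* (i) The lower bound follows from $H^\phi\ge1$. Fix $x$ and a forecast $p$, and let $\alpha_y$ be an optimal mixed strategy of Max in the game for $(x,p,y)$. In the game for $x$, let Max put $\phi(u):=p$ and fill the subtrees at $u0$ and $u1$ independently according to $\alpha_0$ and $\alpha_1$.

Fix a pure strategy of Min in the game for $x$. Together with the values drawn from $\alpha_{1-y}$, it is a strategy of Min in the game for $(x,p,y)$, independent of the draw from $\alpha_y$. Therefore
$$\mathbb E\,H^\phi(u)\ge\sum_yp[y]\,\mathbb E\,H^\phi(uy)\ge\sum_yp[y]\,V_\sigma(x,p,y).$$
So Max can guarantee the right-hand side.

(ii) The payoff depends only on the runs of bettors at proper prefixes of $u$.

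(iii) Let $T\ge1$, polynomial in $|x|$, bound the total number and the lengths of the queries made by $G_1,\ldots,G_k$ at proper prefixes of $u$. To choose between rules 1 and 2 at $u^t$, the intermediary walks from $u^t$ towards the queried node and stops as soon as the conditional probability falls below $j^{-3}$. Thus, apart from proper prefixes of $u$, he reads $\phi$ only at nodes $v$ with $|v|\le T$ and $\mathbb P_\phi(v\mid u^t)\ge T^{-3}$ for some $t<|u|$ with $u^t\sqsubseteq v$.

Removing the proper prefixes of $u$ splits the tree into $|u|+1$ subtrees, each controlled by one player. Call a node $v$ in the subtree with root $\rho$ *heavy* if $|v|\le T$ and $\mathbb P_\phi(v\mid\rho)\ge T^{-3}$. Heaviness depends only on the values of $\phi$ in that subtree, and the subtree has at most $(T+1)T^3$ heavy nodes. Every node read in it is heavy, because $u^t\sqsubseteq\rho\sqsubseteq v$ and hence $\mathbb P_\phi(v\mid\rho)\ge\mathbb P_\phi(v\mid u^t)$.

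A player can therefore reset all his values at non-heavy nodes to $a$ without changing the payoff against any opposing strategy. So we may restrict both players to lists of polynomially many pairs $(v,\phi(v))$ with $|v|\le T$, unlisted values being $a$. Encode these lists by strings of a fixed polynomial length, reading a malformed string as the empty list. The payoff is computable in polynomial time and is $O(|x|^2+1)$. Proposition 1 now applies. □

*The schedule.* The bettors have no common polynomial time bound, so we cannot apply the unpredictability of $\pi$ directly to an infinite schedule. Instead we admit them one at a time.

**Lemma 5.** *There is an infinite schedule $\sigma$ such that $V_\sigma(\pi^n)\le3$ for all $n$.*

*Proof.* Put $c_k:=3-2^{-k}$. We construct schedules $\sigma_k$ with $k$ entries, each extending the previous one, such that $V_{\sigma_k}\le c_k$ along $\pi$. By Lemma 4(ii), their union is as required. For the empty schedule, $V_{\sigma_0}\equiv2=c_0$.

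Suppose $\sigma_k$ has been constructed but has no suitable extension. Choose a rational $c\in(c_k,c_{k+1})$ and an integer $N$, larger than all entries of $\sigma_k$, with $c_k+2/(N+1)\le c$. For $n\ge N$, let $W_n:=V^+_{(\sigma_k,n)}$ be the superfarthingale given by Lemmas 4(iii) and 1. By Lemma 4(ii),
$$1\le W_n(\pi^n)\le V_{\sigma_k}(\pi^n)+2/(n+1)\le c.$$
As the extension $(\sigma_k,n)$ is not suitable, $W_n(\pi^t)>c_{k+1}$ for some $t>n$.

Define a superfarthingale $W$ as follows. It equals $1$ up to time $N$, which is its first starting time. From a starting time $n$ it changes in proportion to $W_n$, until it has grown by a factor of at least $c_{k+1}/c$. That moment is its next starting time.

The value $W(x)$ is a product of at most $|x|$ ratios, all computable with oracle $B$ within one polynomial time bound. Hence $W$ is $B$-efficient. Along $\pi$ it gains the factor $c_{k+1}/c>1$ infinitely many times, contradicting the $B$-unpredictability of $\pi$. □

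*The forecasting system.* Fix $\sigma$ as in Lemma 5. In the game for $\pi^n$, let Max play a pure strategy that agrees with the rest of $\pi$. Min has a pure reply with payoff at most $3$. By (4), the resulting $\phi$ satisfies $K^\phi(\omega^t)\le16$ for all $t\le n$. The sets
$$\{\phi\in\Phi\mid\phi\text{ agrees with }\pi\text{ and }K^\phi(\omega^t)\le16\text{ for all }t\le n\}$$
are thus non-empty. They are closed and decreasing, so some $\phi$ belongs to all of them.

Run the pooled gambler along $\omega$ with this $\phi$. Let $\psi$ be the intermediary's limiting table, completed by $\psi(v):=\phi(v)$ at nodes that are never queried.

Suppose $v$ is a prefix of $\omega$ with $\psi(v)\ne\phi(v)$, and let $v$ be the $j$th new query. It is comparable with every node visited, so it was answered under rule 2. Then (3) gives
$$16\ge K^\phi(v)>\frac{j^3}{j(j+1)}\ge\frac j2.$$
There are therefore only finitely many such $v$. Correcting $\psi$ at them gives a system $\chi$ that agrees with $\pi$.

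For $t\ge n_i$, the output of $G_i$ at $\omega^t$ was $G_i^\psi(\omega^t)$, and its bet was paid at the odds given by $\phi(\omega^t)=\chi(\omega^t)$. Its product in (2) is therefore $K_i(\omega^n)\le16\cdot2^i$. By Lemma 3, $\omega$ is typical for $\chi$. Hence $\pi$ is typical.

### Part (b) of Theorem 2

Suppose $B$ does not settle debates. Encode a binary string $s$ by the forecast $\langle s\rangle$ with binary expansion $0.10s1$. It lies in $(1/2,3/4)$ and belongs to $F_n$ when $n\ge|s|+3$. We identify a debate with its description, assumed to be at least as long as its inputs.

A *stage* for a debate $D$ with winner $e$ and winning string $w$ consists of:

1. $|D|+3$ rounds with forecast $1/2$;
2. a *decision round* with forecast $\langle D\rangle$ and outcome $e$;
3. one round with forecast $\langle w\rangle$.

The other outcomes are arbitrary. Let $\mathcal C$ consist of all finite concatenations of stages.

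Take $x\in\mathcal C$ and a $B$-efficient superfarthingale $V$. Consider the following algorithm. Given $D$, it appends the rounds of item 1 to $x$, with cheap outcomes. It then computes the cheap outcome after the forecast $\langle D\rangle$ and outputs the opposite bit. It runs in polynomial time with oracle $B$, so it errs on some debate that has a winner. For that debate the winner is the cheap outcome, and the whole stage can be played with cheap outcomes. Lemma 2 gives a $B$-unpredictable record $\pi$ that is an infinite concatenation of stages.

Let $\phi$ agree with $\pi$. A gambler recognizes decision rounds by parsing the forecasts, and stops betting if the parsing fails. At a decision node $u$ with $\phi(u)=\langle D\rangle$, he decodes $w_0$ from $\phi(u0)$ and $w_1$ from $\phi(u1)$. If an answer does not encode a string of the right length, he substitutes zeros. He stakes everything on the outcome $D(w_0,w_1)$.

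This defines a $\phi$-efficient martingale. Along $\pi$, the string $w_e$ is winning, so every bet succeeds and multiplies the capital by more than $4/3$. Thus $\pi$ is not typical, and $B$ is not sufficient.

### Part (c) of Theorem 2

Suppose $B$ is not NP-hard. We say that the forecast $a$ *spells* the bit $0$ and that every other forecast spells $1$.

*Blocks.* Given $m\ge1$, put $\theta:=1/(2m+2)$ and let $q$ be the least prime exceeding $128m/\theta^3$. Identify an assignment $w\in\{0,1\}^m$ with the polynomial $w(Z):=\sum_{i=1}^mw_iZ^{i-1}$ over $\mathbb F_q$.

Let $\ell$ be the least integer with $\max(a,1-a)^\ell\le1/q$. Give $\{0,1\}^\ell$ the Bernoulli distribution with parameter $a$. Define $h:\{0,1\}^\ell\to\mathbb F_q$ by $h(c):=\lfloor q\lambda(c)\rfloor$, where $\lambda(c)$ is the total probability of the strings lexicographically before $c$. Each string has probability at most $1/q$, so each value of $h$ has probability at most $2/q$.

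A *block* is a sequence of $L:=\ell+\lceil\log_2q\rceil+1$ rounds. Note that $2^L$ is polynomial in $m$. A block *reports* the point $(z,s)\in\mathbb F_q^2$ if:

- its first $\ell$ forecasts equal $a$;
- $h$ maps its first $\ell$ outcomes to $z$;
- its next $\lceil\log_2q\rceil$ forecasts spell $s$ in binary.

The block *fits* $w$ if it reports a point of the form $(z,w(z))$. Given $\phi$, call $w$ *popular at* a node $v$ if, conditionally on reaching $v$, the next block fits $w$ with probability at least $\theta$.

**Lemma 6.** *With oracle $\phi$, all assignments popular at $v$ can be listed in time polynomial in $m$ and $|v|$.*

*Proof.* We use Sudan's list-decoding argument [19]. By inspecting all $2^L$ continuations of $v$, compute the probability $\nu(z,s)$ that the next block reports $(z,s)$. The choice of $h$ gives $\nu(z,s)\le2/q$.

Keep the points with $\nu(z,s)\ge\theta/(2q)$. There are at most $2q/\theta$ of them. The discarded points on the graph of any $w$ have total probability at most $\theta/2$. So the graph of a popular $w$ contains at least $\theta q/4$ kept points.

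Consider polynomials $Q(Z,Y)$ over $\mathbb F_q$ of degree at most $\theta q/8$ in $Z$ and less than $16/\theta^2$ in $Y$. They have more than $2q/\theta$ coefficients, so linear algebra finds a non-zero $Q$ that vanishes at all kept points. For a popular $w$, the polynomial $Q(Z,w(Z))$ has at least $\theta q/4$ roots, while its degree is at most
$$\theta q/8+16m/\theta^2<\theta q/4.$$
It is therefore zero.

The algorithm of Roth and Ruckenstein [16] lists all $g\in\mathbb F_q[Z]$ of degree less than $m$ with $Q(Z,g(Z))=0$. If univariate roots are found by exhaustive search, it is deterministic and takes time polynomial in $q$, $m$ and $\deg Q$. It remains to check which of the listed polynomials are popular assignments. □

*The record.* Let $f$ be a Boolean circuit with $m\ge1$ inputs. A *stage* for $f$ now consists of:

1. rounds whose forecasts spell a self-delimiting description of $f$, of length at least $m$;
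2. a *decision round* with forecast $a$, whose outcome is $1$ exactly when $f$ is satisfiable;
3. if $f$ is satisfiable, $m+1$ blocks that all fit its lexicographically least satisfying assignment $w$. For $i\le m$, the last forecast of block $i$ spells $w_i$.

Outcomes outside the decision round are arbitrary, since in a block the forecasts spelling $w(z)$ come after the outcomes that determine $z$.

Let $\mathcal C$ consist of all finite concatenations of stages. Take $x\in\mathcal C$ and a $B$-efficient superfarthingale $V$. Consider the algorithm that, given $f$, appends item 1 to $x$ with cheap outcomes and outputs the opposite of the cheap outcome in the decision round. It runs in polynomial time with oracle $B$, so it does not decide satisfiability. A stage for a circuit on which it errs can be played entirely with cheap outcomes.

By Lemma 2, some infinite concatenation $\pi$ of stages is $B$-unpredictable. Infinitely many of its circuits are satisfiable. Otherwise, staking everything on $0$ in all sufficiently late decision rounds would give an unbounded efficient superfarthingale.

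*The gambler.* Let $\phi$ agree with $\pi$. The gambler parses the past into stages, stopping if he meets a malformed description. At the decision node $u$ for a circuit $f$, he checks whether any satisfying assignment of $f$ is popular at $u1$. If so, he stakes everything on $1$ and makes no further bets in that stage.

Otherwise he abstains in the decision round. If its outcome is $1$, he divides his capital into $m+1$ equal parts. Let $v_1=u1,v_2,\ldots,v_{m+1}$ be the nodes at which the blocks turn out to start. On reaching $v_i$ he selects a *candidate*:

- for $i\le m$, it is the least satisfying assignment that is popular at one of the $2^L$ nodes $v_ic$ with $|c|=L$;
- for $i=m+1$, it is the assignment spelled by the last forecasts of the preceding $m$ blocks.

He stakes part $i$ on the event $E_i$ that block $i$ fits the candidate. This means that, at a node $v$ within the block, that part equals its initial value times
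$$\mathbb P_\phi(E_i\mid v)/\mathbb P_\phi(E_i\mid v_i).$$
It stays constant after the block. If there is no candidate, or the denominator is zero, he makes no bet with it. By Lemma 6, and because $2^L$ is polynomial in $m$, this defines a $\phi$-efficient martingale.

Now consider a stage of $\pi$. If $f$ is unsatisfiable, the capital does not change. Suppose $f$ is satisfiable, with least satisfying assignment $w$. If the gambler bets in the decision round, he multiplies his capital by $1/a$.

If he abstains, then $w$ is not popular at $v_1$. Let $i$ be the largest index such that $w$ is not popular at $v_i$. We claim that the candidate at $v_i$ is $w$. If $i=m+1$, the record has already spelled $w$. If $i\le m$, then $w$ is popular at $v_{i+1}$, which is one of the nodes $v_ic$, and no satisfying assignment is smaller than $w$.

So $E_i$ occurs, although its conditional probability at $v_i$ is less than $\theta$. That probability is positive because all forecasts lie in $(0,1)$. Part $i$ is multiplied by more than $2(m+1)$, and the total capital at least doubles.

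Each satisfiable stage thus multiplies the capital by at least $\min(2,1/a)>1$. Hence $\pi$ is not typical, and $B$ is not sufficient.

### Theorems 1 and 3

By (1), the two notions in Theorem 1 coincide exactly when the empty oracle is sufficient. If it is, then Theorem 2(b) or (c) gives $\mathrm P=\mathrm{NP}$. Conversely, if $\mathrm P=\mathrm{NP}$, the statement $\exists w_1\forall w_0\,D(w_0,w_1)=1$ can be decided in polynomial time. The empty oracle then settles debates, and Theorem 2(a) applies.

For Theorem 3, one direction is again (1). For the other, repeat Lemma 3 and the proof of Theorem 2(a), taking as bettors all algorithms that halt with output in $[0,1]$ for every node and every oracle in $\Phi$. No clock is needed in Lemma 3. By compactness, each bettor has a computable bound on the lengths of its queries. For schedules with a fixed number of entries, $V_\sigma(x)$ is therefore the value of a finite rational matrix game computable from $\sigma$ and $x$. It can be computed exactly, which replaces Lemma 4(iii). The rest of the proof is unchanged, since it never requires the list of bettors to be effective.

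## 6 Conclusion

For the scales considered here, the equivalence of Vovk and Shen extends to total computable strategies, and it extends to polynomial time exactly when $\mathrm P=\mathrm{NP}$. We leave two questions open.

### Finite scales

For a finite scale, Theorem 2 does not characterize the sufficient oracles. The proof of (c) needs a certificate that can be picked out of any list containing it, such as the least satisfying assignment. Winning strings in a debate are not known to have this property.

*Question 1.* Does every oracle that is sufficient for $F=\{1/3,2/3\}$ settle debates?

### Randomized gamblers

A gambler with private coins could sample long continuations of the record from the forecasting system. The intermediary of Section 5 would not protect against this, and we do not know which collapse of complexity classes corresponds to Theorem 1 for such gamblers.

## A Succinct games

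We recall the proof of Proposition 1, following [11]. Let the pure strategies have $m$ bits, and let $\gamma$ be the value of the game.

Sample pure strategies independently from an optimal mixed strategy. Hoeffding's inequality [8] and a union bound over the $2^m$ opposing strategies show that each player has a list of $O\bigl(1+(m+1)R^2/\epsilon^2\bigr)$ pure strategies whose uniform mixture guarantees $\gamma$ to within $\epsilon/2$. This is the sparse-strategy lemma of [1, 13].

For a rational $c$, form the following debate. Side 1 presents a list of this length for the maximizer, and side 0 presents one for the minimizer. The output is $1$ exactly when the average payoff over all pairs is at least $c$. Side 1 is the winner if $\gamma\ge c+\epsilon/2$, and side 0 is the winner if $\gamma<c-\epsilon/2$.

Run the algorithm that settles debates for every multiple $c$ of $\epsilon/2$ in $[0,R]$. Return the largest $c$ for which it answers $1$, or $c=0$ if there is none. Then $\gamma\ge c-\epsilon/2$. The next multiple either exceeds $R$ or received the answer $0$, so $\gamma<c+\epsilon$. □
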